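# Minimax Optimal Federated Learning Against Data Poisoning under Dirichlet Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax attack loss of federated learning under data poisoning in the Dirichlet non-IID model. There are $m$ workers with $n$ samples each, a fraction $\alpha$ of the datasets is poisoned, the concentration parameter is $\gamma$, and the hypothesis class has VC-dimension $d$. Let $N=\min\{n,1+\gamma\}$ and $L=\ln(1/\alpha)$. For $\alpha$ bounded away from $1/2$, the best attack loss achievable with probability $1-\delta$ is, up to constant factors,

$$\alpha\min\left\{1,\sqrt{\frac1N\Big(1+\frac{L}{\ln(e+\gamma/L)}\Big)}\right\}+\min\left\{1,\sqrt{\frac{d+\ln(1/\delta)}{mN}}\right\}.$$

This holds for all $m,n,d,\gamma$ and all $\delta\le1/8$. The previous bounds, due to Yu and Fang (2026), leave a gap between $\alpha/\sqrt N$ and $\sqrt{\alpha/N}$ even when $m\to\infty$. Neither is tight in general. Our mechanism works for every $\alpha<1/2$, and its effective poison rate obeys the same upper bound as its attack loss.

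## 1 Introduction

In a data poisoning attack on federated learning, an adversary overwrites the datasets of some workers, who then follow the protocol honestly. The server can limit the damage because normal datasets resemble one another. Heterogeneity weakens this resemblance. It is commonly modeled by giving each worker Dirichlet-distributed mixing weights over several data sources (Hsu et al., 2019).

Yu and Fang (2026) study this model for $\alpha<1/3$. As $m\to\infty$, their mechanism has attack loss of order $\sqrt{\alpha/N}$, and their lower bound is of order $\alpha/\sqrt N$. These bounds agree only when $\alpha$ is treated as a constant. For IID workers, the literature on untrusted batches gives a better dependence on $\alpha$ (Qiao & Valiant, 2018; Jain & Orlitsky, 2020). It treats heterogeneity by adding the total variation distance between a worker's distribution and the ground truth to the error. In the Dirichlet model this distance can be close to one, however large $\gamma$ is.

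We ask for the exact order of the attack loss in all the parameters. The answer has three parts.

**(a) We prove a stronger lower bound on the cost of poisoning.** The cost is at least $\alpha\min\{1,\sqrt{k/N}\}$, where $k=1+L/\ln(e+\gamma/L)$. This can exceed $\alpha/\sqrt N$ by a factor of order $\sqrt N$. The reason is that the Dirichlet model is rich enough to realize every sufficiently small low-degree perturbation of a Beta-binomial law, including perturbations that live in its tails.

**(b) We show that heterogeneity also limits the effective sample size.** Even without an attack, the loss is at least of order $\min\{1,\sqrt{d/(mN)}\}$. In the worst case, a worker contributes only $O(1+\gamma)$ useful samples.

**(c) We give a mechanism that matches both lower bounds.** The server forms a complex-valued transform of the workers' counts, reads its phase at $O(k)$ frequencies, and extrapolates to frequency zero. The result has no extra logarithmic factors and needs no relation among $m$, $n$ and $d$.

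| Work | Setting | Range | Attack loss as $m\to\infty$ |
|---|---|---|---|
| Konstantinov et al. (2020) | IID | $\alpha<1/2$ | $\tilde O(\alpha\sqrt{d/n})$ |
| Jain & Orlitsky (2020) | IID | $\alpha\le0.4$ | $O(\alpha\sqrt{L/n})$ |
| Yu & Fang (2026) | Dirichlet | $\alpha<1/3$ | $\Omega(\alpha/\sqrt N)$ and $O(\sqrt{\alpha/N})$ |
| This paper | Dirichlet | $\alpha<1/2$ | $\Theta(\alpha\min\{1,\sqrt{k/N}\})$ |

The constants in the table assume that $\alpha$ stays away from the end of its range.

Our results are statistical. Like Yu and Fang, we treat optimization over the hypothesis class as a black box, and we make no claim about running time. The mechanism is given $\alpha,\gamma,d$ and $\delta$.

## 2 Problem formulation and goals

**Participants and data.** There is one server and there are $m$ workers. Worker $i$ holds a sequence $\mathcal W_i$ of $n$ points of $\mathcal Z=\mathcal X\times\{-1,1\}$. For a dataset $\mathcal D$ and a set $A$, we write $\mathcal D(A)$ for the fraction of its points in $A$.

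**Attack model.** Before the data are drawn, the adversary selects a set $S_p$ of at most $\alpha m$ workers, possibly at random. It then chooses their datasets with full knowledge of all other data. The remaining workers form the normal set $S_n$.

**Normal worker dataset.** A *population* consists of a probability vector $\mathbf p$ of some finite length $J$ and distributions $D_1,\dots,D_J$ on $\mathcal Z$. All of these are unknown, and $J$ is unrestricted. Each normal worker independently draws $\mathbf q\sim Dir(\gamma\mathbf p)$ and then draws $n$ independent samples from $\sum_jq_jD_j$. The ground truth is $D=\sum_jp_jD_j$. We allow $\gamma=\infty$, meaning $\mathbf q=\mathbf p$, which is the IID setting.

**Learning model.** The class $\mathcal H$ consists of maps $\mathcal X\to\{-1,1\}$ and has VC-dimension $d\ge1$. We make the usual measurability assumptions.

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\mathrm i=\sqrt{-1}$. Put

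$$N=\min\{n,1+\gamma\},\qquad \varepsilon=\sqrt{\frac{d+\ln(1/\delta)}m},$$

$$k(\alpha)=1+\frac{\ln(1/\alpha)}{\ln\big(e+\gamma/\ln(1/\alpha)\big)},\qquad \rho(\alpha)=\alpha\min\Big\{1,\sqrt{k(\alpha)/N}\Big\}.$$

By convention $k\equiv1$ when $\gamma=\infty$, and $\rho(0)=0$.

### 2.1 Attack loss

The attack loss of a classifier $h$ is

$$R_D(h)=\mathbb P_D[h(x)\ne y]-\inf_{h'\in\mathcal H}\mathbb P_D[h'(x)\ne y].$$

The *minimax attack loss* $R^*$ is the infimum of all $r$ for which some mechanism, possibly randomized, satisfies $\mathbb P[R_D(\hat h)>r]\le\delta$ for every population and every adversary.

### 2.2 Effective poison rate (EPR)

We use the second robustness criterion of Yu and Fang as well. Their $\mathcal H$-divergence $d_{\mathcal H}(D,D')$ equals the supremum of $|D(A)-D'(A)|$ over the sets $A=\{h(x)=1,\ y=y'\}$ with $h\in\mathcal H$ and $y'\in\{-1,1\}$.

**Definition 2.1** (EPR). A mechanism is $r$-EPR on a given input if some dataset $\mathcal D$ has two properties:

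1. $d_{\mathcal H}(\cup_{i\in S_n}\mathcal W_i,\mathcal D)\le r$.
2. Giving $\mathcal D$ to every worker leaves the law of the output unchanged.

## 3 Lower bound of minimax attack loss

Both bounds in this section allow the server to see all datasets and to output a classifier outside $\mathcal H$.

### 3.1 Lower bound from poisoning

**Theorem 3.1** (Cost of poisoning). *For $\alpha<1/2$ and $\delta\le1/8$, we have $R^*\ge c\,\rho(\alpha)$.*

To see the range of behavior, take $\gamma$ large and $n\ge1+\gamma$.

| Poisoned fraction | Order of $\rho(\alpha)$ |
|---|---|
| $\alpha\ge\gamma^{-O(1)}$ | $\alpha/\sqrt\gamma$ |
| $e^{-\sqrt\gamma}\le\alpha\le1/\gamma$ | $\alpha\sqrt{\ln(1/\alpha)/(\gamma\ln\gamma)}$ |
| $\alpha\le e^{-\gamma}$ | $\alpha$ |

The proof, in Appendix B.1, uses a single feature point. Let $V$ be the sum of a worker's labels. We multiply a symmetric law of the labels by $1\pm\eta V^s/\mathbb E|V|^s$, with $s$ odd. The two resulting laws are at total variation distance $\eta$, while their means differ by at least $c\eta\sqrt{s/N}$. The main step is to show that both laws come from Dirichlet populations when $s$ is of order $\min\{k(\alpha),N\}$. We do this by inverting the Markov–Krein identity in the Gegenbauer basis.

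### 3.2 Lower bound from sampling

**Theorem 3.2** (Cost of sampling). *For $\delta\le1/8$, we have $R^*\ge c\min\{1,\varepsilon/\sqrt N\}$, even when no worker is poisoned.*

The natural construction encodes the best hypothesis in $\mathbf p$. It loses a logarithm, since a worker meets about $\gamma\ln(1+n/\gamma)$ distinct components. In Appendix B.2 we keep $\mathbf p$ fixed and instead vary how often each component emits an informative sample.

**Remark.** Theorem A.1 of Yu and Fang has no term in $d/(m\gamma)$. Theorem 3.2 shows that such a term is needed unless the constants may depend on $J$. Indeed, take $d=\lceil m\gamma\rceil$ and $n=\lceil\gamma^2\rceil$, and let $m,\gamma\to\infty$. The bound stated there tends to zero, whereas $R^*\ge c$.

## 4 Algorithm

**Algorithm overview.** Let $\mathcal A$ be the family of sets $\{(x,y):h(x)=y_1,\ y=y_2\}$, with $h\in\mathcal H$ and $y_1,y_2\in\{-1,1\}$. The first phase estimates $D(A)$ for every $A\in\mathcal A$. The second phase fits a dataset to these estimates and trains on it.

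> **Algorithm 1: Robust learning by phase extrapolation**
>
> 1. If all workers hold the same dataset, call it $\mathcal D$ and go to line 4.
> 2. For $A\in\mathcal A$, let $\hat\mu(A)\leftarrow\texttt{Estimate}(A)$.
> 3. Choose a finite dataset $\mathcal D$ that minimizes $\sup_{A\in\mathcal A}|\mathcal D(A)-\hat\mu(A)|$ to within $1/(mn)$.
> 4. Return an empirical risk minimizer over $\mathcal H$ on $\mathcal D$, breaking ties by a fixed rule.

**Estimation phase.** Put

$$b=\min\{n,\,1+\lfloor\gamma/16\rfloor\},\qquad a=\max\{\alpha,\varepsilon^2\}.$$

Then $b\ge N/17$. Worker $i$ reports the number $S_i(A)$ of its first $b$ samples that lie in $A$. For a candidate value $t\in[0,1]$ and a frequency $v\ge0$, the server computes

$$\hat\Phi_{A,t}(v)=\frac1m\sum_{i=1}^m\big(1+\mathrm iv(1-t)\big)^{S_i(A)}\,(1-\mathrm ivt)^{b-S_i(A)}.\tag{1}$$

For small $v$, the ratio $\arg\hat\Phi_{A,t}(v)/(bv)$ estimates $D(A)-t$. The adversary can move this ratio by about $\alpha/(bv)$, which favors a large frequency. A large frequency, however, creates a bias that depends on the unknown population. We cancel the bias by combining several frequencies.

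Let $a_0\le e^{-3}$ be the absolute constant fixed in Lemma 9. For $a\le a_0$, define

$$K=\lceil2k(a)\rceil,\qquad v_j=\frac j{32\sqrt{bK}}\quad(1\le j\le2K).$$

Since $\ln(1/a)\ge3$, we have $K\le3\ln(1/a)$. For $1\le l\le K$, put

$$r_l=\frac1{2l-1}\binom{2K-1}{K-l}\Big/\binom{2K-1}{K-1},$$

and put $r_{K+1}=0$. The extrapolation weights are

$$w_1=2\sum_{l=1}^K(-1)^{l-1}r_l,\qquad w_{2l}=(-1)^l(r_l-r_{l+1}),\qquad w_j=0\ \text{ for odd }j\ge3.$$

The correction to $t$ is

$$\hat\Psi_A(t)=\sum_{j=1}^{2K}w_j\,\frac{\arg\hat\Phi_{A,t}(v_j)}{bv_j}.\tag{2}$$

Here $\arg$ is the continuous branch on $[0,v_{2K}]$ that starts at zero. If $\hat\Phi_{A,t}$ vanishes somewhere on that interval, we set $\hat\Psi_A(t)=0$.

> **Algorithm 2: Estimate$(A)$**
>
> 1. If $a>a_0$, return a median of the numbers $S_i(A)/b$.
> 2. If $K>b$, return their mean.
> 3. Set $t\leftarrow1/2$. Repeat $\lceil\log_2(mn)\rceil$ times: replace $t$ by the point of $[0,1]$ closest to $t+\hat\Psi_A(t)$.
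> 4. Return $t$.

**Target model training phase.** Line 3 of Algorithm 1 is a minimum-distance fit in the manner of Yatracos (1985). The fitted dataset is the witness required by Definition 2.1, and line 1 ensures the second property of that definition.

## 5 Analysis

**Theorem 5.1** (Main result). *Let $m,n,d\ge1$, $\gamma\in(0,\infty]$, $\alpha\in[0,1/2)$ and $\delta\in(0,1)$. Set*

$$E=\frac C{1-2\alpha}\left(\rho(\alpha)+\min\Big\{1,\frac\varepsilon{\sqrt N}\Big\}\right).$$

*For every population and every adversary, with probability at least $1-\delta$:*

- *Algorithm 1 is $E$-EPR.*
- *The attack loss of Algorithm 1 is at most $E$.*

Combining this with Section 3 gives the minimax rate.

**Corollary 5.2.** *For $\alpha<1/2$ and $\delta\le1/8$,*

$$c\ \le\ \frac{R^*}{\rho(\alpha)+\min\{1,\varepsilon/\sqrt N\}}\ \le\ \frac C{1-2\alpha}.$$

Theorem 5.1 is proved in Appendix B.3 through Lemmas 5–9. Two facts drive the proof.

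First, the population version of (1) has no complex zeros in a large disc. Its phase is therefore nearly a polynomial, and extrapolation leaves a heterogeneity bias of order $(K/4\gamma)^K$. Our choice of $K$ makes this bias negligible.

Second, the weights have bounded total mass, even after multiplication by a Gaussian growth factor. Hence the poisoning error is of order $a\sqrt{K/b}$, and the sampling error does not grow with $K$.

## 6 Related work

**Data poisoning in federated learning:** The model, the attack loss and the EPR come from Yu and Fang (2026), the closest earlier work. Their mechanism reweights workers by filtering on a variance of datasets. Konstantinov et al. (2020) study the IID problem as adversarial multi-source learning. Yin et al. (2018) analyze median and trimmed-mean aggregation of gradients. Their median bound contains a skewness term that does not vanish with $\alpha$, which is the kind of bias that our extrapolation removes.

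**Untrusted batches:** Qiao and Valiant (2018) obtain the optimal error $\alpha/\sqrt n$ on finite domains. Jain and Orlitsky (2020) treat VC classes, with logarithmic losses. Recent work covers private distribution learning with corrupted batches (Kamath et al., 2026), contaminated heterogeneous multi-task learning (Tian et al., 2026), and private mean estimation under batch contamination (Ng et al., 2026). The last two obtain rates up to logarithmic factors, for smooth strongly convex losses and for univariate means respectively.

**Fourier methods and Dirichlet means:** Empirical characteristic functions have been used for location estimation with outliers by Jin and Cai (2007) and Bahmani (2021). Formula (2) is a form of Richardson extrapolation. The ratio induction in Lemma 7 follows a standard way of excluding zeros of partition functions; see Scott and Sokal (2005). The Markov–Krein identity for Dirichlet means is due to Cifarelli and Regazzini (1990). Lemma 3 perturbs an example of Cifarelli and Melilli (2000), in which an arcsine base measure gives a symmetric Beta mean. Lemma 1 is the contamination argument of Chen et al. (2018), and Lemma 2 uses the two-point constructions of Yu and Fang.

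## 7 Conclusion

We have found the minimax attack loss under Dirichlet heterogeneity up to constant factors whenever $\alpha$ is bounded away from $1/2$. The cost of poisoning moves from $\alpha/\sqrt N$ to $\alpha$ as $\alpha$ decreases, at a pace set by $k(\alpha)$. We have not determined the sharp dependence on $1-2\alpha$, or whether the same rate can be attained efficiently.

## A Background

We write $(x)_r=x(x+1)\cdots(x+r-1)$. The standard properties of Dirichlet processes below can be found in Ghosal and van der Vaart (2017).

**Partition representation.** The first $r$ samples of a normal worker can be generated in three steps.

1. Draw a partition of $[r]$ from the Ewens law, which gives it probability $\prod_B\big(\gamma(|B|-1)!\big)/(\gamma)_r$. The product is over its blocks.
2. Give each block an independent component index with law $\mathbf p$.
3. Draw each sample independently from the component of its block.

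Given the block containing $1$, the other points again form an Ewens partition. Let $\ell$ be the size of that block. For $l\le r\le b$,

$$\mathbb P[\ell=l]=\frac{\gamma\,(r-1)\cdots(r-l+1)}{(\gamma+r-1)\cdots(\gamma+r-l)}\le\lambda^{l-1},\qquad\lambda:=\frac{b-1}\gamma\le\frac1{16}.\tag{3}$$

Two given points share a block with probability $1/(1+\gamma)$. When $\gamma=\infty$, all blocks are singletons.

**General base measures.** In the lower bounds, we replace $\mathbf p$ by a probability measure $\nu$ on a compact set of components. Then $\mathbf q$ is a Dirichlet process with parameter $\gamma\nu$, and the partition representation still holds.

This gives no more generality than finite $J$ when all components are supported on one finite set, as they will be. By the partition representation, both $D$ and the law of a dataset depend on $\nu$ only through the finitely many mixed moments, of degree at most $n$, of the component's probability vector. By Carathéodory's theorem, some finitely supported measure has the same moments.

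**Markov–Krein identity** (Cifarelli & Regazzini, 1990). If $f$ is positive, bounded and bounded away from zero, then

$$\mathbb E\Big(\int f\,d\mathbf q\Big)^{-\gamma}=\exp\Big(-\gamma\int\ln f\,d\nu\Big).\tag{4}$$

**Empirical processes.** We use three results. For (E1) and (E3), see Boucheron et al. (2013, Chapters 12–13). For (E2), see Maurer (2016).

- **(E1)** For $M$ IID samples $z_t$ from $D$, we have $\mathbb E\sup_{A\in\mathcal A}|\sum_{t\le M}(1_A(z_t)-D(A))|\le C\sqrt{dM}$. This applies because $\mathcal A$ is a union of four classes of VC-dimension at most $d$.
- **(E2)** If $\psi:\mathbb R^2\to\mathbb R$ is $M$-Lipschitz and $\sigma_i,\sigma_i'$ are independent uniform signs, then for any set of sequences $(x_i,x_i')_{i\le m}$,
$$\mathbb E\sup\sum_i\sigma_i\psi(x_i,x_i')\le\sqrt2\,M\,\mathbb E\sup\sum_i(\sigma_ix_i+\sigma_i'x_i').$$
- **(E3)** Let $Z=\sup_f\frac1m\sum_i(f(X_i)-\mathbb Ef)$, where the $X_i$ are IID, $|f|\le M$ and $\operatorname{Var}f\le s^2$. With probability at least $1-e^{-x}$, we have $Z\le2\mathbb EZ+s\sqrt{2x/m}+CMx/m$.

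**Testing.** We use $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and apply $H$ to random variables through their laws. The quantity $H^2$ is jointly convex, subadditive over products, and does not increase under Markov kernels. Also $d_{TV}\le H$ and $d_{TV}\le\sqrt{KL/2}$. The two error probabilities of any test sum to at least $1-d_{TV}$, and to at least $\frac12e^{-KL}$ (Tsybakov, 2009).

## B Proofs

### B.1 Proof of Theorem 3.1

Assume $\alpha>0$. Fix a point $x_1$ at which $\mathcal H$ takes both values. All populations in this subsection put their features at $x_1$, so a dataset is a string of labels $\xi\in\{-1,1\}^n$. If the mean label is $\pm\Delta$, then predicting the wrong sign has attack loss $\Delta$.

**Lemma 1** (Two populations). *Suppose that two populations have mean labels $\pm\Delta$ and that their dataset laws satisfy $d_{TV}(P_+,P_-)\le\alpha/8$. Then $R^*\ge\Delta$.*

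*Proof.* Put $\eta=\alpha/8$. The measure $(1-\eta)\max\{P_+,P_-\}$ has mass at most $(1-\eta)(1+\eta)\le1$, so some probability measure $P$ dominates it. Thus $P=(1-\eta)P_\pm+\eta Q_\pm$ for probability measures $Q_\pm$.

On an input with law $P^{\otimes m}$, the mechanism predicts one of the two signs with probability at least $1/2$. Choose the population for which that sign is wrong. The adversary marks each worker independently with probability $\eta$ and gives the marked workers datasets from the corresponding $Q_\pm$. If more than $\alpha m$ workers are marked, it does nothing instead. By Markov's inequality this has probability at most $1/8$. The loss is therefore $\Delta$ with probability at least $3/8>\delta$. $\square$

**Lemma 2** (A basic pair). *For $0<\Delta\le1/2$, there are populations with mean labels $\pm\Delta$ and $KL(P_+\|P_-)\le16N\Delta^2$.*

*Proof.* If $N=n$, use a single component. The divergence is $n\Delta\ln\frac{1+\Delta}{1-\Delta}\le4n\Delta^2$.

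Otherwise, use two components with deterministic labels and weights $(1\pm\Delta)/2$. Put $\gamma_\pm=\gamma(1\pm\Delta)/2$, and let $\psi_0$ be the digamma function. The divergence between the datasets is at most that between the two Beta laws of $\mathbf q$, which equals

$$(\gamma_+-\gamma_-)\big(\psi_0(\gamma_+)-\psi_0(\gamma_-)\big)\le\gamma^2\Delta^2\Big(\frac4\gamma+\frac{16}{\gamma^2}\Big)\le16(1+\gamma)\Delta^2.$$

Here we used $\gamma_-\ge\gamma/4$ and $\psi_0'(x)\le1/x+1/x^2$. $\square$

Now let $\gamma<\infty$. Let $Y_0$ have density proportional to $(1-y^2)^{\gamma-1/2}$ on $[-1,1]$. Given $Y_0$, draw independent labels $\xi_1,\dots,\xi_n$ with mean $Y_0$. Call their law $P_0$ and put $V=\sum_t\xi_t$. Expectations involving $V$ refer to this experiment.

**Lemma 3** (Realizing a polynomial perturbation). *Let $s\le n$ be odd, and put $R(\xi)=V^s/\mathbb E|V|^s$. If*

$$|\eta|\,s\,\big(6e(1+\gamma/s)\big)^s\le\tfrac12,\tag{5}$$

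*then $(1+\eta R)P_0$ is the dataset law of a population with concentration $\gamma$.*

*Proof.* **Step 1: lift $R$ to a polynomial in $Y_0$.** By conjugacy,

$$\mathbb E\Big[\Big(\frac{1+Y_0}2\Big)^j\,\Big|\,\xi\Big]=\frac{\big(\gamma+\frac12+\frac{n+V}2\big)_j}{(2\gamma+1+n)_j}.$$

This is a polynomial in $V$ of degree exactly $j$. Hence some polynomial $Q$ of degree at most $s$ satisfies $\mathbb E[Q(Y_0)\mid\xi]=R(\xi)$. By symmetry, $\mathbb EQ(Y_0)=\mathbb ER=0$. For $j\le s$,

$$|\mathbb E[Q(Y_0)Y_0^j]|=|\mathbb E[Q(Y_0)\,\xi_1\cdots\xi_j]|=|\mathbb E[R\,\xi_1\cdots\xi_j]|\le1.\tag{6}$$

**Step 2: bound its generating function.** The Gegenbauer polynomials are defined by $(1-2yz+z^2)^{-\gamma}=\sum_lC_l(y)z^l$. The polynomial $C_l$ has degree exactly $l$, and these polynomials are orthogonal under the law of $Y_0$. Therefore

$$F(z):=\sum_{l\ge0}z^l\,\mathbb E\big[(1+\eta Q(Y_0))C_l(Y_0)\big]=1+\sum_{l=1}^sF_lz^l$$

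is a real polynomial.

By (6), $|F_l|$ is at most $|\eta|$ times the sum of the absolute coefficients of $C_l$. That sum is at most the coefficient of $z^l$ in $(1-2z-z^2)^{-\gamma}$. Put $z_0=s/(6(\gamma+s))\le1/6$. Then $(1-3z_0)^{-\gamma}\le e^{6\gamma z_0}$ and $6\gamma z_0\le\min\{\gamma,s\}$. Using $e^x-1\le xe^x$ and (5), we get

$$\sum_{l=1}^s|F_l|\le|\eta|z_0^{-s}\big((1-3z_0)^{-\gamma}-1\big)\le|\eta|z_0^{-s}e^s\min\{\gamma,s\}\le\frac{\min\{\gamma,s\}}{2s}.$$

On the closed unit disc we thus have $|F-1|\le1/2$ and $|F'|\le\gamma/2$. Consequently $|zF'/F|\le\gamma$ there, and the series $\log F(z)=\sum_{l\ge1}f_lz^l$ has radius of convergence larger than one.

**Step 3: construct the population.** By Step 2, the function

$$\frac1\pi\Big(1+\frac1\gamma\operatorname{Re}\frac{zF'(z)}{F(z)}\Big|_{z=e^{\mathrm i\phi}}\Big)=\frac1\pi\Big(1+\frac1\gamma\sum_{l\ge1}lf_l\cos l\phi\Big)$$

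is a probability density for $\phi\in[0,\pi]$. Let $\nu$ be the law of $\cos\phi$. The component indexed by $y\in[-1,1]$ emits labels with mean $y$.

We have $\mathbb E\cos l\phi=lf_l/(2\gamma)$. For real $|z|<1$ we also have $-\ln(1-2z\cos\phi+z^2)=2\sum_{l\ge1}z^l\cos(l\phi)/l$. It follows that

$$-\gamma\int\ln(1-2yz+z^2)\,d\nu(y)=\log F(z).$$

Let $Y=\int y\,d\mathbf q(y)$ be the mean label of a worker in this population. By (4), $\mathbb E(1-2Yz+z^2)^{-\gamma}=F(z)$. Comparing coefficients shows that

$$\mathbb E\,P(Y)=\mathbb E\big[(1+\eta Q(Y_0))P(Y_0)\big]$$

for $P=C_l$, and hence for every polynomial $P$. Apply this to $P(y)=\prod_t\frac{1+\xi_ty}2$ for a fixed string $\xi$. The probability of that string is $P_0(\xi)\big(1+\eta\,\mathbb E[Q(Y_0)\mid\xi]\big)$, as required. Appendix A reduces $\nu$ to finitely many components. $\square$

**Completing the proof.** Lemmas 1 and 2, with Pinsker's inequality, give $R^*\ge\alpha/(23\sqrt N)$. This proves the theorem when $k(\alpha)\le11$, which includes $\gamma=\infty$.

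Suppose that $k(\alpha)>11$. Put $L=\ln(1/\alpha)$ and $\Lambda=\ln(e+\gamma/L)$. Let $s$ be the largest odd integer not exceeding $\min\{L/(10\Lambda),N\}$. Then $s\ge\min\{k(\alpha),N\}/33$.

The function $x\ln(12e(1+\gamma/x))$ is increasing, and $1+10\Lambda\gamma/L\le10e^{2\Lambda}$. Hence

$$s\ln\big(12e(1+\gamma/s)\big)\le\frac L{10\Lambda}\big(\ln(120e)+2\Lambda\big)\le L.$$

Since $s\le2^s$, condition (5) holds for $\eta=\pm\alpha/8$. The two laws given by Lemma 3 are at total variation distance $\alpha/8$. Their mean labels are $\pm\Delta$, where Lyapunov's inequality gives, with $2r=s+1$,

$$\Delta=\frac\alpha8\cdot\frac{\mathbb EV^{s+1}}{n\,\mathbb E|V|^s}\ge\frac\alpha8\big(\mathbb E(V/n)^{2r}\big)^{1/(2r)}.$$

We bound this moment in two ways, using $r\le N$. Since $Y_0^2\sim Beta(\frac12,\gamma+\frac12)$, Jensen's inequality gives

$$\mathbb E(V/n)^{2r}\ge\mathbb EY_0^{2r}=\frac{(1/2)_r}{(\gamma+1)_r}\ge\Big(\frac r{4e(1+\gamma)}\Big)^r.$$

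Next, every monomial in the labels has nonnegative expectation. Keeping only the terms of $V^{2r}$ in which $r$ distinct labels each appear twice gives

$$\mathbb E(V/n)^{2r}\ge\frac{(2r-1)!!\;n!}{n^{2r}(n-r)!}\ge\Big(\frac r{e^2n}\Big)^r.$$

Thus $\Delta\ge\frac\alpha{40}\sqrt{s/N}\ge c\rho(\alpha)$, and Lemma 1 finishes the proof. $\square$

### B.2 Proof of Theorem 3.2

No worker is poisoned in this subsection.

**The confidence term.** Apply Lemma 2 with $\Delta=\min\{1/2,\sqrt{\ln(1/\delta)/(64mN)}\}$. The divergence between the laws of all $m$ datasets is at most $\frac14\ln(1/\delta)$. For one of the two populations, the mechanism therefore predicts the wrong sign with probability at least $\delta^{1/4}/4>\delta$. Hence $R^*\ge\Delta$.

**The dimension term.** Let $x_1,\dots,x_d$ be shattered by $\mathcal H$. Call the $2d$ points $z=(x_t,y)$ *cells*. Let $D_\circ$ be the law of $x_1$ with a uniform label. For $\sigma\in\{-1,1\}^d$ and $0<\tau\le1/2$, put $s_{(x_t,y)}=1/2$ if $y=\sigma_t$, and $s_{(x_t,y)}=e^{-\tau}/2$ otherwise.

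The base measure of population $\sigma$ selects the component $D_\circ$ with probability $1/2$. Otherwise it selects a uniform cell $z$ and an independent $U$ with density $4\sin^2(2\pi u)$ on $[1/2,1]$. The selected component is then

$$s_zU\,\delta_z+(1-s_zU)D_\circ,$$

where $\delta_z$ is the point mass at $z$.

For a given worker, let $q_z$ be the total weight of the components of cell $z$, and let $\bar U_z$ be the weighted average of their values of $U$. Each sample comes from cell $z$ with probability $u_z=s_zq_z\bar U_z$. It comes from $D_\circ$ with the remaining probability, which is at least $1/2$.

**Lemma 4** (Rescaling one cell). *Changing one value $s_z$ from $e^{-\tau}/2$ to $1/2$ changes the law of a dataset by at most $C\tau^2N/d$ in $H^2$.*

*Proof.* Condition first on all the $q_{z'}$ and $\bar U_{z'}$. The squared Hellinger distance for one sample is at most $C\tau^2q_z$, because $D_\circ$ has weight at least $1/2$. Since $\mathbb Eq_z=1/(4d)$, subadditivity and convexity give the bound $C\tau^2n/d$.

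It remains to prove the bound $C\tau^2(1+\gamma)/d$ for finite $\gamma$. Put $\kappa=\gamma/(4d)$. The weight of the component $D_\circ$ and the weights $q_{z'}$ have joint law $Dir(\gamma/2,\kappa,\dots,\kappa)$. The variables $\bar U_{z'}$ are means of Dirichlet processes with concentration $\kappa$. They are independent of each other and of these weights.

Condition on $(q_{z'},\bar U_{z'})$ for all $z'\ne z$. Then $q_z$ is a fixed multiple of a variable $B\sim Beta(\kappa,\gamma/2)$. Writing $\bar U=\bar U_z$, it suffices to bound $H^2(B\bar U,e^\tau B\bar U)$.

Consider any $B'\sim Beta(\kappa,\beta)$ with $\beta\ge\max\{3,\kappa\}$. The density $f$ of $\ln B'$ is proportional to $e^{\kappa x}(1-e^x)^{\beta-1}$ on $x<0$, and $\sqrt f$ is absolutely continuous on $\mathbb R$. Its Fisher information is

$$I=-\mathbb E(\ln f)''=(\beta-1)\,\mathbb E\frac{B'}{(1-B')^2}=\frac{\kappa(\kappa+\beta-1)}{\beta-2}\le5\kappa.$$

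Therefore

$$H^2(B',e^\tau B')\le\tau^2I/4\le2\kappa\tau^2.\tag{7}$$

For $\gamma\ge6$ we may take $B'=B$, and the lemma follows.

Now let $\gamma<6$, so that $\kappa\le3/2$. Split the density of $B$ using $1=(1-x)^3+\big(1-(1-x)^3\big)$. The first part is a multiple of the $Beta(\kappa,\gamma/2+3)$ density. The second has mass at most $3\mathbb EB=3/(2d+1)$. Convexity and (7) give

$$H^2(B\bar U,e^\tau B\bar U)\le2\kappa\tau^2+\frac3{2d+1}H^2(\bar U,e^\tau\bar U).$$

We finish by showing that $H^2(\bar U,e^\tau\bar U)\le C\tau^2$. By stick-breaking, $\bar U=\sum_jW_jU_j$ with $W_j=V_j\prod_{l<j}(1-V_l)$. Here the $V_j\sim Beta(1,\kappa)$ and the copies $U_j$ of $U$ are all independent. Let $W=\max_{j\le3}W_j$. Then

$$3W\ge1-\prod_{j\le3}(1-V_j)\ge\max_{j\le3}V_j.$$

Since $\mathbb P[V_j\le x]\le2x$, we get $\mathbb P[W\le x]\le(6x)^3$, and so $\mathbb EW^{-2}\le C$.

Condition on all the weights and on every $U_j$ except the one that multiplies $W$. Then $\bar U=WU+u_0$ for a fixed $u_0\in[0,1]$, and

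$$e^\tau\bar U=W\big(e^\tau U+(e^\tau-1)u_0/W\big)+u_0.$$

The square root of the density of $U$ is Lipschitz on $\mathbb R$ and compactly supported. Hence $H^2(U,e^\tau U+x)\le C(\tau+|x|)^2$ for every $x$. The conditional squared distance is thus at most $C\tau^2W^{-2}$, and averaging proves the claim. $\square$

Flipping one coordinate of $\sigma$ rescales two cells. Take $\tau=c\min\{1,\sqrt{d/(mN)}\}$ with $c$ small. By Lemma 4 and the triangle inequality, the laws of all $m$ datasets under neighboring sign vectors are within $1/2$ in total variation.

We conclude by Assouad's argument. Under a uniform $\sigma$, each event $\hat h(x_t)\ne\sigma_t$ has probability at least $1/4$. For some $\sigma$, the expected number of wrong coordinates is therefore at least $d/4$. That number is then at least $d/8$ with probability at least $1/7>\delta$. Each wrong coordinate adds $(1-e^{-\tau})\mathbb EU/(8d)\ge\tau/(32d)$ to the attack loss. Hence $R^*\ge\tau/256$. Together with the confidence term, this proves the theorem. $\square$

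### B.3 Proof of Theorem 5.1

We may imagine that all $m$ workers first receive normal datasets, after which the adversary overwrites those in $S_p$. Let $T_i(A)$ be the value of $S_i(A)-bD(A)$ before the overwriting. Let $\Phi_{A,t}(v)$ be the expectation of a summand of (1) for a normal worker. Define $\Psi_A(t)$ by (2), with $\Phi$ in place of $\hat\Phi$.

The following five lemmas are proved in Appendices B.4–B.8. The first controls the counts.

**Lemma 5** (Counts of normal workers). *Fix signs $\sigma_1,\dots,\sigma_m$, and let $Z=\sup_{A\in\mathcal A}|\sum_i\sigma_iT_i(A)|$. For every $x\ge0$,*

$$\mathbb P\big[Z>C\sqrt{mb(d+x)}\big]\le e^{-x}.$$

*In particular, $\mathbb EZ\le C\sqrt{mbd}$. Moreover, $\mathbb ET_i(A)^2\le b$. With probability at least $1-\delta/2$, the pooled dataset $\mathcal W=\cup_{i\in S_n}\mathcal W_i$ satisfies $\sup_{A\in\mathcal A}|\mathcal W(A)-D(A)|\le C\varepsilon/\sqrt b$.*

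The next three lemmas show that $\Psi_A(t)$ is close to $D(A)-t$.

**Lemma 6** (Property of the weights). *For every even polynomial $P$ of degree at most $2K-2$, we have $\sum_jw_jP(j)=P(0)$. In addition,*

$$\sum_j|w_j|\le3,\qquad\sum_j|w_j|\sqrt j\,e^{j^2/(16K)}\le6.$$

**Lemma 7** (Zero-free disc). *Fix $A$. Let $Y=\sum_jq_jD_j(A)-D(A)$ and $G_r(z)=\mathbb E(1+zY)^r$. On the disc $|z|\le1/(4\sqrt\lambda)$, we have $G_b=e^g$ for an analytic function $g$ that is real on the real axis and satisfies*

$$|g(z)|\le\frac b3\min\{1,|z|^2\}.$$

*If $\lambda=0$, then $g=0$ on the whole plane.*

**Lemma 8** (Bias). *Suppose that $a\le a_0$ and $K\le b$. For all $A\in\mathcal A$, $t\in[0,1]$ and $v\in[0,v_{2K}]$,*

$$|\Phi_{A,t}(v)|\ge e^{-bv^2},\qquad|\Psi_A(t)-(D(A)-t)|\le\tfrac12|D(A)-t|+a\sqrt{K/b}.$$

The last lemma accounts for sampling and poisoning.

**Lemma 9** (Stability of the phase). *There is an absolute constant $a_0\in(0,e^{-3}]$ with the following property. If $a\le a_0$ and $K\le b$, then with probability at least $1-\delta/2$,*

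$$\sup_{A\in\mathcal A,\ t\in[0,1]}|\hat\Psi_A(t)-\Psi_A(t)|\le C\big(a\sqrt{K/b}+\varepsilon/\sqrt b\big).$$

We now bound $e^*:=\sup_{A\in\mathcal A}|\hat\mu(A)-D(A)|$ in each branch of Algorithm 2. Each bound holds with probability at least $1-\delta/2$.

**Median branch.** Lemma 5 and a union bound over the $2^m$ sign vectors give $\sup_A\sum_i|T_i(A)|\le Cm\sqrt b\,(1+\varepsilon)$. At least $(1/2-\alpha)m$ normal workers satisfy $|T_i(A)|\ge b|\hat\mu(A)-D(A)|$. In this branch $\alpha+\varepsilon\ge a_0$, so

$$e^*\le\frac{C(1+\varepsilon)}{(1-2\alpha)\sqrt b}\le\frac{C(\alpha+\varepsilon)}{(1-2\alpha)\sqrt b}.$$

**Mean branch.** Overwriting changes the mean by at most $\alpha$. Lemma 5 then gives $e^*\le\alpha+C\varepsilon/\sqrt b$.

**Phase branch.** By Lemmas 8 and 9, one update maps $t$ to a point $t'$ with

$$|t'-D(A)|\le\tfrac12|t-D(A)|+C\big(a\sqrt{K/b}+\varepsilon/\sqrt b\big).$$

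After all the updates, the initial error contributes at most $1/(mn)\le\varepsilon/\sqrt b$.

In the last two branches we thus have $e^*\le Ca\min\{1,\sqrt{K/b}\}+C\varepsilon/\sqrt b$. If $a=\alpha$, the first term is at most $C\rho(\alpha)$, because $K\le3k(\alpha)$ and $b\ge N/17$. If $a=\varepsilon^2$, it is at most $C\varepsilon^2\sqrt{\ln(1/\varepsilon^2)/b}\le C\varepsilon/\sqrt b$. Since $\alpha/\sqrt N\le\rho(\alpha)$, all three branches satisfy

$$e^*\le\frac C{1-2\alpha}\big(\rho(\alpha)+\varepsilon/\sqrt N\big).\tag{8}$$

Assume now that (8) and the pooled bound of Lemma 5 both hold. This event has probability at least $1-\delta$. By (E1), finite datasets approximate $D$ arbitrarily well on $\mathcal A$. The dataset chosen in line 3 of Algorithm 1 therefore satisfies

$$\sup_{A\in\mathcal A}|\mathcal D(A)-D(A)|\le2e^*+\frac1{mn}.$$

If line 1 applies instead, then $\mathcal D$ has the same empirical law as $\mathcal W$, and the supremum is at most $C\varepsilon/\sqrt b$.

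The error set of each hypothesis is a disjoint union of two members of $\mathcal A$. The attack loss is hence at most $4\sup_A|\mathcal D(A)-D(A)|$. The triangle inequality through $D$ bounds $d_{\mathcal H}(\mathcal W,\mathcal D)$ by a constant multiple of the right side of (8). By line 1, giving $\mathcal D$ to every worker produces the same output. Finally, both the attack loss and $d_{\mathcal H}$ are at most one, which gives the minimum in the definition of $E$. $\square$

### B.4 Proof of Lemma 5

Condition on the partitions $\Pi$ of the first $b$ samples of all workers. Layer $l$ consists of the $l$-th sample of every block that has at least $l$ elements. Let $M_l$ be its size. Given $\Pi$, the samples within one layer are IID with law $D$.

Define $Z_l$ like $Z$, using only the centered indicators of the samples in layer $l$. Then $Z\le\sum_lZ_l$ and $Z_l\le M_l$. Splitting the layer by sign and applying (E1) gives $\mathbb E[Z_l\mid\Pi]\le C\sqrt{dM_l}$. By the bounded differences inequality, for every $s>0$,

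$$\ln\mathbb E[e^{sZ_l}\mid\Pi]\le C(d+s^2M_l).$$

Let $0<s\le1$. Hölder's inequality with exponents $2^l$ gives

$$\ln\mathbb E[e^{sZ}\mid\Pi]\le\sum_l\min\big\{sM_l,\ C(2^{-l}d+s^22^lM_l)\big\}\le Cd+\sum_{B\in\Pi}\varphi(|B|),$$

where $\varphi(r)=\sum_{l\le r}\min\{1,Cs^22^l\}$. Since $\varphi(r)\le\min\{r,Cs^22^r\}$, we have $e^{\varphi(r)}-1\le Cs^2(2e)^r$. By (3) and $2e\lambda<1/2$, the size $\ell$ of the first block satisfies $\mathbb Ee^{\varphi(\ell)}\le1+Cs^2$.

Removing one block at a time gives $\mathbb E\prod_Be^{\varphi(|B|)}\le(1+Cs^2)^b$ for one worker. Therefore

$$\ln\mathbb Ee^{sZ}\le C(d+s^2mb)\qquad(0<s\le1).\tag{9}$$

If $d+x\le mb$, apply Markov's inequality with $s=\sqrt{(d+x)/(mb)}$. Otherwise the tail bound follows from $Z\le mb$. Integrating the tail bounds $\mathbb EZ$.

Two samples are independent unless they share a block, so

$$\mathbb ET_i(A)^2\le\frac b4+\frac{b(b-1)}{4(1+\gamma)}\le b.$$

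For the pooled bound, note that $\mathcal W(A)$ is an average, over the $b$-element subsets of $[n]$, of the empirical frequency computed from those positions in each normal dataset. By exchangeability and convexity, $|S_n|\,b\sup_A|\mathcal W(A)-D(A)|$ satisfies (9) with $|S_n|$ in place of $m$. The same tail argument applies, and $|S_n|\ge m/2$. $\square$

### B.5 Proof of Lemma 6

The finite difference of order $2K-1$ on the nodes $\pm1,\pm3,\dots,\pm(2K-1)$ annihilates polynomials of degree at most $2K-2$. For an odd polynomial $f$ of such degree, this reads

$$\sum_{l=1}^K(-1)^{l-1}\binom{2K-1}{K-l}f(2l-1)=0.$$

Since $P$ is even, $f(x)=\big(P(x+1)+P(x-1)-2P(1)\big)/x$ is such a polynomial. Hence

$$\sum_{l=1}^K(-1)^{l-1}r_l\big(P(2l)+P(2l-2)-2P(1)\big)=0.$$

As $r_1=1$, rearranging gives $P(0)=\sum_jw_jP(j)$.

Next,

$$r_l=\frac1{2l-1}\prod_{s=1}^{l-1}\frac{K-s}{K+s}\le\frac{e^{-l(l-1)/K}}{2l-1}.$$

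The sequence $r_l$ is decreasing, so $0\le w_1\le2$ and $\sum_l|w_{2l}|=1$. The displayed bound also gives $\sqrt{2l}\,e^{l^2/(4K)}\le\sqrt2\,e^{1/4}r_l^{-1/2}$. Finally,

$$\sum_{l=1}^K(r_l-r_{l+1})\,r_l^{-1/2}\le\int_0^1x^{-1/2}dx=2.$$

The weighted sum is therefore at most $2e^{1/16}+2\sqrt2\,e^{1/4}<6$. $\square$

### B.6 Proof of Lemma 7

If $\lambda=0$, then $b=1$ or $\gamma=\infty$, and $G_b\equiv1$. Assume $\lambda>0$. Put $x=|z|\le1/(4\sqrt\lambda)$ and $\kappa=4\lambda x^2\le1/4$. Note that $\lambda(1+x)\le1/8$.

Let $y_j=D_j(A)-D(A)$ and $m_l=\sum_jp_j(1+zy_j)^l$. Since $\sum_jp_jy_j=0$ and $|y_j|\le1$,

$$m_1=1,\qquad|m_l-1|\le\binom l2x^2(1+x)^{l-2}.$$

The quantity $G_r(z)$ is the expected product of $1+z(1_A-D(A))$ over $r$ samples of one worker. Conditioning on the first block gives $G_r=\mathbb E[m_\ell\,G_{r-\ell}]$, with $G_0=1$.

We prove by induction on $r\le b$ that $G_r\ne0$ and

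$$|G_r/G_{r-1}-1|\le\kappa.\tag{10}$$

This is clear for $r=1$. Suppose that it holds below $r$. The ratio $\pi_l=G_{r-l}/G_{r-1}$ is then a product of $l-1$ factors, each within $4\kappa/3\le1/3$ of one. Thus

$$|\pi_l|\le(4/3)^{l-1},\qquad|\pi_l-1|\le\kappa(l-1)(4/3)^{l-1}.$$

Using $|m_l\pi_l-1|\le|m_l-1||\pi_l|+|\pi_l-1|$ and (3), we obtain

$$\begin{aligned}\Big|\frac{G_r}{G_{r-1}}-1\Big|&\le\sum_{l\ge2}\Big(\frac{4\lambda}3\Big)^{l-1}\Big[\binom l2x^2(1+x)^{l-2}+(l-1)\kappa\Big]\\&\le\frac\kappa3\Big(1-\frac16\Big)^{-3}+\frac\kappa{12}\Big(1-\frac1{12}\Big)^{-2}\le\kappa.\end{aligned}$$

This proves (10). Take $g=\sum_{r=1}^b\operatorname{Log}(G_r/G_{r-1})$, with the principal logarithm. Then $|g|\le\frac43b\kappa=\frac{16}3b\lambda x^2$. The lemma follows from $\lambda\le1/16$ and $\lambda x^2\le1/16$. $\square$

### B.7 Proof of Lemma 8

This proof uses only $a\le e^{-3}$, so it does not depend on the final choice of $a_0$. Put $\beta=D(A)-t$. The samples are independent given $\mathbf q$, so $\Phi_{A,t}(v)=\mathbb E(1+\mathrm iv(\beta+Y))^b$. Hence $\Phi_{A,t}(v)=e^{g_t(\mathrm iv)}$, where

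$$g_t(z)=b\operatorname{Log}(1+\beta z)+g\Big(\frac z{1+\beta z}\Big).$$

Here $v\le v_{2K}=\frac1{16}\sqrt{K/b}\le\frac1{16}$. Since $|1+\mathrm iv\beta|\ge1$, Lemma 7 gives $|\Phi_{A,t}(v)|\ge e^{-bv^2/3}$.

Let $\omega=\max\{8\sqrt\lambda,2|\beta|\}\le2$. If $\omega=0$, then $g_t=0$ and there is nothing more to prove. Otherwise, on the disc $|z|\le1/\omega$ we have $|1+\beta z|\ge1/2$ and $|z/(1+\beta z)|\le1/(4\sqrt\lambda)$. Thus $g_t$ is analytic there and $|g_t|\le2b$.

The Taylor coefficients $c_l$ of $g_t$ are real, with $c_1=b\beta$. Cauchy's estimate gives $|c_l|\le2b\omega^l$. Consequently

$$\frac{\arg\Phi_{A,t}(v)}{bv}=\sum_{s\ge0}\frac{(-1)^sc_{2s+1}}b\,v^{2s}.$$

The terms with $s<K$ form an even polynomial with constant term $\beta$. Since $\omega v\le1/8$, the remaining terms sum to at most $3\omega(\omega v)^{2K}$ in absolute value. By Lemma 6,

$$|\Psi_A(t)-\beta|\le9\omega\,(\omega v_{2K})^{2K}.\tag{11}$$

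If $\omega=2|\beta|$, the right side is at most $18|\beta|/64\le|\beta|/2$.

Suppose instead that $\omega=8\sqrt\lambda>0$. Then $b\ge2$, so $\gamma\ge16$ and $K\le b\le\gamma/8$. Put $X=4\gamma/K\ge32$. Since $\lambda\le b/\gamma$, the right side of (11) is at most $18X^{-K}$.

Write $L_a=\ln(1/a)$. From $K\le3L_a$ we get $X\ge\gamma/L_a$, and therefore $X^2\ge e+\gamma/L_a$. Also $K-1\ge2(k(a)-1)$. Hence

$$(K-1)\ln X\ge(k(a)-1)\ln(e+\gamma/L_a)=L_a.$$

It follows that $18X^{-K}\le18a/X\le\frac{18}{32}\,aK/b\le a\sqrt{K/b}$. $\square$

### B.8 Proof of Lemma 9

Fix $j\le2K$ and put $M=e^{bv_j^2/2}$. Until (12), suprema range over $A\in\mathcal A$, $t\in[0,1]$ and $v\in[0,v_j]$.

Whatever the dataset, each summand of (1) has modulus at most $(1+v^2)^{b/2}\le M$. Overwriting therefore changes $\hat\Phi$ by at most $2\alpha M$.

Before the overwriting, the $i$-th summand equals $e^\chi e^{\zeta T_i(A)}$, where

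$$\begin{aligned}\zeta&=\operatorname{Log}(1+\mathrm iv(1-t))-\operatorname{Log}(1-\mathrm ivt),\\ \chi&=bD(A)\operatorname{Log}(1+\mathrm iv(1-t))+b(1-D(A))\operatorname{Log}(1-\mathrm ivt).\end{aligned}$$

These numbers are not random. They satisfy $|\zeta|\le v_j$ and $1\le|e^\chi|\le M$. In particular, $|e^{\zeta T_i(A)}|\le M$. We may therefore write $e^{\zeta T_i(A)}=\psi(\zeta T_i(A))$ with

$$\psi(z)=\exp\big(\min\{\operatorname{Re}z,\ln M\}+\mathrm i\operatorname{Im}z\big).$$

The function $\psi$ is $M$-Lipschitz and bounded by $M$ on the whole plane.

Let $f$ be one of the four functions $\pm\operatorname{Re}\psi$ and $\pm\operatorname{Im}\psi$. Symmetrization, (E2) and Lemma 5 give

$$\mathbb E\sup\frac1m\sum_i\big(f(\zeta T_i(A))-\mathbb Ef(\zeta T_i(A))\big)\le\frac{CMv_j}m\,\mathbb E\sup_A\Big|\sum_i\sigma_iT_i(A)\Big|\le CMv_j\sqrt{\frac{bd}m}.$$

Lemma 5 also gives $\operatorname{Var}f(\zeta T_i(A))\le M^2v_j^2b$.

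Apply (E3) with $x=j\ln(16/\delta)$, so that $x/m\le Cj\varepsilon^2$. Over all $j$ and the four choices of $f$, the total failure probability is at most $4\sum_{j\ge1}(\delta/16)^j\le\delta/2$. Outside this event, since $\alpha\le a$ and $\varepsilon^2\le a$, we have for every $j\le2K$

$$\sup|\hat\Phi_{A,t}(v)-\Phi_{A,t}(v)|\le CM^2\big(ja+\sqrt j\,\varepsilon\sqrt b\,v_j\big).$$

Divide by the lower bound on $|\Phi|$ from Lemma 8, and use $2bv_j^2=j^2/(512K)$. This gives

$$\sup\Big|\frac{\hat\Phi_{A,t}(v)}{\Phi_{A,t}(v)}-1\Big|\le Ce^{j^2/(512K)}\big(ja+\sqrt j\,\varepsilon\sqrt b\,v_j\big).\tag{12}$$

Take $j=2K$. Since $\varepsilon\le\sqrt a$ and $K\le3\ln(1/a)$, the right side is at most

$$CKe^{K/128}\sqrt a\le C\ln(1/a)\,a^{1/2-3/128}.$$

Choose the absolute constant $a_0\le e^{-3}$ so that this is at most $1/2$ whenever $a\le a_0$. Then $\hat\Phi/\Phi$ stays within $1/2$ of one on all of $[0,v_{2K}]$. In particular, $\hat\Phi$ does not vanish there. The difference of the two continuous arguments is the principal argument of $\hat\Phi/\Phi$, whose absolute value is at most $2|\hat\Phi/\Phi-1|$.

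Finally, $j/(bv_j)=32\sqrt{K/b}$. Applying (12) at each $v_j$ gives

$$|\hat\Psi_A(t)-\Psi_A(t)|\le C\sum_j|w_j|\,e^{j^2/(512K)}\Big(a\sqrt{K/b}+\sqrt j\,\frac\varepsilon{\sqrt b}\Big).$$

By Lemma 6, the right side is at most $C\big(a\sqrt{K/b}+\varepsilon/\sqrt b\big)$, uniformly in $A$ and $t$. $\square$
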